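# A separation proof of convergence for the entropy-like proximal algorithm and the exponential multiplier method on symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Chen and Pan for the entropy-like proximal algorithm on a symmetric cone. The objective is a closed proper convex function that is bounded below on the cone and finite at some interior point. The iterates then exist and are interior. If a solution exists they are bounded, and if the step sizes have infinite sum, every accumulation point is a solution. The proof constructs each iterate as an exponential from one separating hyperplane. It differentiates no function on the Jordan algebra, and uses only the spectral decomposition and the self-duality of the cone. The same construction gives the convergence results for the exponential multiplier method for symmetric cone linear programs, assuming Slater's condition, a nonempty bounded solution set, and step sizes bounded away from zero.

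**Key words.** Symmetric cone optimization, proximal-like method, relative entropy, separation theorem, exponential multiplier method.

## 1 Introduction

Linear, second-order cone and semidefinite programs can be treated together in the language of Euclidean Jordan algebras. Let $\mathbb V$ be such an algebra, with cone of squares $\mathcal K$, and let $f:\mathbb V\to(-\infty,+\infty]$ be closed, proper and convex. We study the convex symmetric cone program (CSCP)

$$\min\{f(x): x\in\mathcal K\}. \tag{1}$$

The proximal point algorithm [12, 17] minimizes a convex function by repeatedly adding a quadratic penalty centered at the current point. An entropy penalty has the further effect of keeping the iterates inside the cone, and on the dual side it produces the exponential multiplier method. See [6, 19, 21] for the nonnegative orthant and [9] for the semidefinite cone. Chen and Pan [7] extended both methods to all symmetric cones. Their main theorem [7, Propositions 4.1 and 4.3] gives well-definedness, a rate in function values, boundedness, and optimality of accumulation points, under the hypotheses restated in Section 4.

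The last part of their proof is a short telescoping argument from [6]. Most of the work lies in showing that each subproblem has an interior solution satisfying the required inequality, and that the entropy has bounded level sets. For this, [7] uses:

- the derivative formula for Löwner operators [18];
- the strict convexity theorem for spectral functions [2];
- the Jordan-algebraic von Neumann trace inequality [2];
- the subdifferential sum rule and the theory of essentially smooth functions [16].

The general theories of proximal distances [1] and of Bregman proximal methods (see [13] for a recent treatment) do not remove this work. They take the convexity, differentiability, boundary behavior and coercivity of the distance as hypotheses, which must then be verified. For their use on symmetric cones, see [4, 15].

The purpose of this paper is to prove the theorem without any of the four tools listed above. The usual proof finds a minimizer, shows that it avoids the boundary, and differentiates there. We work in the opposite order. A separating hyperplane supplies a slope $s$, and from the current point $y$ we *define* $u=\exp(\ln y+s)$, which is automatically interior. An identity and a lower bound for the entropy then force every minimizing sequence to converge to $u$. Existence, uniqueness, interiority and the descent inequality thus come out of one argument, and the same lower bound gives boundedness of the iterates.

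The ingredients are classical, and the contribution is the proof obtained by combining them. The lower bound is known for density matrices (see [5, (2.9)] for a stronger form), and we prove it by the double sum familiar from Klein's inequality. Controlling minimizing sequences by relative entropy goes back to Csiszár [8] and Topsøe [20]. Duality is a standard route to the form of entropic projections; see, e.g., [14]. Dymetman [10] recently derived projection results for classical exponential families from one identity and the nonnegativity of relative entropy, also without differentiation.

Section 2 states the background facts. Section 3 describes the algorithm and proves the lower bound, and Section 4 proves the main theorem. Section 5 treats the multiplier method, and Section 6 contains closing remarks. No result of [7] is used in the proofs.

## 2 Preliminaries on Jordan algebras and separation

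Let $(\mathbb V,\circ)$ be a Euclidean Jordan algebra of rank $r$ with unit $e$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm. We need two standard facts [11, Theorems III.1.1, III.1.2 and III.2.1].

(i) Each $x\in\mathbb V$ has a spectral decomposition $x=\sum_{i=1}^r\lambda_ip_i$. Here the eigenvalues $\lambda_i$ are real, $p_i^2=p_i$, $\operatorname{tr}p_i=1$, $p_i\circ p_j=0$ for $i\ne j$, and $\sum_ip_i=e$. For a scalar function $\phi$ defined at the eigenvalues, $\phi(x):=\sum_i\phi(\lambda_i)p_i$ depends only on $x$.

(ii) The set $\mathcal K=\{x^2:x\in\mathbb V\}$ is a closed convex cone. It is self-dual: $x\in\mathcal K$ if and only if $\langle x,z\rangle\ge0$ for all $z\in\mathcal K$. It consists of the elements with nonnegative eigenvalues, and $\operatorname{int}(\mathcal K)$ consists of those with positive eigenvalues.

In particular, $\exp:\mathbb V\to\operatorname{int}(\mathcal K)$ and $\ln:\operatorname{int}(\mathcal K)\to\mathbb V$ are inverse to each other, and

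$$x=(\sqrt x)^2,\qquad \|x\|\le\operatorname{tr}x=\|\sqrt x\|^2\qquad\forall\,x\in\mathcal K. \tag{2}$$

From convex analysis we use the fact that two disjoint nonempty convex sets in a finite-dimensional space can be separated by a hyperplane [16, Theorem 11.3]. It yields the classical sandwich theorem, a form of Fenchel duality [3, Section 3.3]. We include the proof.

**Lemma 2.1** *Let $C\subseteq\mathbb V$ be open and convex, and let $g:C\to\mathbb R$ be convex. Let $\varphi:\mathbb V\to(-\infty,+\infty]$ be convex and finite at some $z_0\in C$. If $\nu\in\mathbb R$ and $\varphi+g\ge\nu$ on $C$, then there is an affine function $\ell$ with $\ell\le g$ on $C$ and $\varphi+\ell\ge\nu$ on $\mathbb V$.*

**Proof.** The sets $\{(x,t):x\in C,\ t>g(x)\}$ and $\{(z,\tau):\tau\le\nu-\varphi(z)\}$ are nonempty, convex and disjoint. Hence there are $(s,\beta)\ne0$ and $\gamma\in\mathbb R$ with

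$$\beta t-\langle s,x\rangle\ \ge\ \gamma\ \ge\ \beta\tau-\langle s,z\rangle$$

for all $(x,t)$ in the first set and $(z,\tau)$ in the second. Letting $t\to+\infty$ gives $\beta\ge0$. If $\beta=0$, then $z_0$ maximizes $\langle s,\cdot\rangle$ on the open set $C$, so $s=0$, a contradiction. We may therefore scale to $\beta=1$ and take $\ell=\langle s,\cdot\rangle+\gamma$. $\Box$

As usual, $\operatorname{dom}(f)=\{x:f(x)<+\infty\}$. The notation $\xi\in\partial f(u)$ means that $f(x)\ge f(u)+\langle\xi,x-u\rangle$ for all $x\in\mathbb V$.

## 3 The entropy-like proximal algorithm for the CSCP

For $x\in\mathcal K$ and $y\in\operatorname{int}(\mathcal K)$, define

$$H(x,y):=\operatorname{tr}(x\circ\ln x)-\langle x,\ln y\rangle+\operatorname{tr}y-\operatorname{tr}x,$$

where $x\circ\ln x$ stands for $\phi(x)$ with $\phi(t)=t\ln t$ and $\phi(0)=0$. Note that $H(y,y)=0$. Given step sizes $\mu_k>0$, the algorithm of [7] is

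$$x^0\in\operatorname{int}(\mathcal K),\qquad x^k=\operatorname*{argmin}_{x\in\mathcal K}\left\{f(x)+\mu_k^{-1}H(x,x^{k-1})\right\}. \tag{3}$$

We need one inequality and one identity for $H$. The latter is the three-point identity of [6].

**Lemma 3.1** *Let $x\in\mathcal K$ and $y,u\in\operatorname{int}(\mathcal K)$. Then:*

(a) $H(x,y)\ge\|\sqrt x-\sqrt y\|^2$.

(b) $H(x,y)=H(x,u)+\ell_u(x)$, *where $\ell_u$ is the affine function*

$$\ell_u(x):=H(u,y)+\langle\ln u-\ln y,\ x-u\rangle .$$

**Proof.** (a) For real numbers $\alpha\ge0$ and $\beta>0$,

$$\alpha\ln\alpha-\alpha\ln\beta+\beta-\alpha\ \ge\ \alpha-2\sqrt{\alpha\beta}+\beta. \tag{4}$$

This is an equality if $\alpha=0$. Otherwise it is a rearrangement of $\ln t\le t-1$ at $t=\sqrt{\beta/\alpha}$.

Take spectral decompositions $x=\sum_i\alpha_ip_i$ and $y=\sum_j\beta_jq_j$. Idempotents are squares, so $\langle p_i,q_j\rangle\ge0$ by self-duality. Also $\sum_i\langle p_i,q_j\rangle=\sum_j\langle p_i,q_j\rangle=1$. Multiply (4) at $(\alpha_i,\beta_j)$ by $\langle p_i,q_j\rangle$ and sum over $i,j$. The result is

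$$H(x,y)\ge\operatorname{tr}x-2\langle\sqrt x,\sqrt y\rangle+\operatorname{tr}y=\|\sqrt x-\sqrt y\|^2 .$$

(b) Both $H(x,y)-H(x,u)$ and $\ell_u(x)$ equal $\langle x,\ln u-\ln y\rangle+\operatorname{tr}y-\operatorname{tr}u$. $\Box$

By the lemma, $H(\cdot,y)\ge\ell_u$ with equality at $u$. Thus on $\operatorname{int}(\mathcal K)$ the function $H(\cdot,y)$ is a pointwise maximum of affine functions, and so it is convex there.

## 4 Convergence of the algorithm

We work under the assumptions of [7]:

(A1) $f_*:=\inf\{f(x):x\in\mathcal K\}>-\infty$;

(A2) $\operatorname{dom}(f)\cap\operatorname{int}(\mathcal K)\ne\emptyset$.

Write $\mathcal X^*$ for the solution set of (1), and put $\sigma_k:=\mu_1+\cdots+\mu_k$. The first proposition constructs one step of the algorithm.

**Proposition 4.1** *Assume (A1) and (A2). Let $y\in\operatorname{int}(\mathcal K)$ and $\mu>0$, and put $F:=\mu f+H(\cdot,y)$ on $\mathcal K$. There is a point $u\in\operatorname{dom}(f)\cap\operatorname{int}(\mathcal K)$ such that $\mu^{-1}(\ln y-\ln u)\in\partial f(u)$ and*

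$$F(x)\ge F(u)+H(x,u)\qquad\forall\,x\in\mathcal K. \tag{5}$$

*In particular, $u$ is the unique minimizer of $F$, and $F$ has bounded level sets.*

**Proof.** The number $\nu:=\inf_{\mathcal K}F$ is finite by (A1), (A2) and $H\ge0$. Lemma 2.1 gives an affine function $\ell=\langle s,\cdot\rangle+\gamma$ with

$$\ell\le H(\cdot,y)\ \text{ on }\operatorname{int}(\mathcal K),\qquad \mu f+\ell\ge\nu\ \text{ on }\mathbb V .$$

Define

$$u:=\exp(\ln y+s)\in\operatorname{int}(\mathcal K).$$

The affine functions $\ell_u$ and $\ell$ have the same slope $s$, and $\ell_u(u)=H(u,y)\ge\ell(u)$. Hence $\ell_u\ge\ell$ everywhere. By this and Lemma 3.1(b), the lower semicontinuous function $G:=\mu f+\ell_u$ satisfies

$$G\ge\nu\ \text{ on }\mathbb V,\qquad F=G+H(\cdot,u)\ \text{ on }\mathcal K. \tag{6}$$

Choose $z^j\in\mathcal K$ with $F(z^j)\to\nu$. By (6), $G(z^j)\to\nu$ and $H(z^j,u)\to0$. Lemma 3.1(a) gives $\sqrt{z^j}\to\sqrt u$, and squaring gives $z^j\to u$. Lower semicontinuity now yields $G(u)\le\nu$, so $F(u)=G(u)=\nu$.

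Thus $f(u)$ is finite and (6) implies (5). The subgradient inclusion restates that $u$ minimizes $G$ on $\mathbb V$. The last assertion follows from (5), Lemma 3.1(a) and (2). $\Box$

The main theorem now follows by the telescoping argument of [6, 12].

**Proposition 4.2** *Assume (A1) and (A2). Then (3) defines a unique sequence $\{x^k\}$, this sequence lies in $\operatorname{int}(\mathcal K)$, and the following hold.*

(a) *$f(x^k)-f(x)\le\sigma_k^{-1}H(x,x^0)$ for all $x\in\mathcal K$ and $k\ge1$.*

(b) *If $\sigma_k\to+\infty$, then $f(x^k)\to f_*$ and every accumulation point of $\{x^k\}$ belongs to $\mathcal X^*$.*

(c) *If $\mathcal X^*\ne\emptyset$, then $\{x^k\}$ is bounded and $\sum_kH(x^k,x^{k-1})<+\infty$.*

**Proof.** Existence, uniqueness and interiority follow from Proposition 4.1 by induction. For $x\in\mathcal K\cap\operatorname{dom}(f)$, inequality (5) reads

$$\mu_k\big(f(x^k)-f(x)\big)+H(x^k,x^{k-1})\le H(x,x^{k-1})-H(x,x^k). \tag{7}$$

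Taking $x=x^{k-1}$ shows that $f(x^k)\le f(x^{k-1})$ for $k\ge2$. Summing (7) over the first $k$ steps therefore gives

$$\sigma_k\big(f(x^k)-f(x)\big)+H(x,x^k)+\sum_{l=1}^kH(x^l,x^{l-1})\le H(x,x^0). \tag{8}$$

(a) Drop the nonnegative $H$ terms on the left of (8). If $f(x)=+\infty$, there is nothing to prove.

(b) By (a), $\limsup_kf(x^k)\le f(x)$ for every $x\in\mathcal K$, while $f(x^k)\ge f_*$. So $f(x^k)\to f_*$. Since $\mathcal K$ and $f$ are closed, any accumulation point $\bar x$ satisfies $\bar x\in\mathcal K$ and $f(\bar x)\le f_*$.

(c) Take $x=x^*\in\mathcal X^*$. Each of the three terms on the left of (8) is then nonnegative, and hence at most $H(x^*,x^0)$. This bounds the series. By Lemma 3.1(a) it also gives $\|\sqrt{x^k}-\sqrt{x^*}\|^2\le H(x^*,x^0)$, so $\{x^k\}$ is bounded by (2). $\Box$

**Remark 4.1** These two propositions give [7, Propositions 4.1 and 4.3]. The statement on accumulation points in [7, Proposition 4.3(c)] does not repeat the hypothesis $\sigma_k\to+\infty$, but its proof uses it, and it cannot be omitted. Indeed, take $\mathbb V=\mathbb R$ and $f(x)=x$. Then $x^k=x^0\exp(-\sigma_k)$. Whenever $\{\sigma_k\}$ is bounded, this sequence has a positive limit, although $\mathcal X^*=\{0\}$.

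## 5 Application to the exponential multiplier method

Let $c,a_1,\dots,a_m\in\mathbb V$ and $b\in\mathbb R^m$. For $y\in\mathbb R^m$, put $By:=\sum_iy_ia_i$ and $A(y):=c-By$. The adjoint of $B$ is $B^*x=(\langle a_i,x\rangle)_{i=1}^m$. The symmetric cone linear program and its dual are

$$\text{(SCLP)}\quad\min\{-b^Ty:A(y)\in\mathcal K\},$$

$$\text{(DSCLP)}\quad\max\{-\langle c,x\rangle:B^*x=b,\ x\in\mathcal K\}.$$

As in [7], we assume throughout this section:

(S1) the solution set of (SCLP) is nonempty and bounded;

(S2) $A(\hat y)\in\operatorname{int}(\mathcal K)$ for some $\hat y\in\mathbb R^m$.

Given $x^0\in\operatorname{int}(\mathcal K)$ and $\mu_k\ge\bar\mu>0$, the exponential multiplier method is

$$\begin{aligned}y^k&=\operatorname*{argmin}_{y\in\mathbb R^m}\left\{-b^Ty+\mu_k^{-1}\operatorname{tr}\exp\big(\ln x^{k-1}-\mu_kA(y)\big)\right\},\\ x^k&=\exp\big(\ln x^{k-1}-\mu_kA(y^k)\big).\end{aligned} \tag{9}$$

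From now on, let $f(x):=\langle c,x\rangle$ if $B^*x=b$, and $f(x):=+\infty$ otherwise. Then (DSCLP) has solution set $\mathcal X^*$ and value $h^*:=-f_*$, and

$$\langle x,A(y)\rangle=f(x)-b^Ty\qquad\forall\,x\in\operatorname{dom}(f),\ y\in\mathbb R^m. \tag{10}$$

Assumption (S1) enters through the implication

$$-Bd\in\mathcal K\ \text{ and }\ b^Td\ge0\quad\Longrightarrow\quad d=0. \tag{11}$$

It holds because, for such a $d$ and any solution $y^*$, the whole ray $\{y^*+td:t\ge0\}$ consists of solutions.

**Lemma 5.1** *Under (S1) and (S2), the function $f$ is closed, proper and convex, it satisfies (A1) and (A2), and $\mathcal X^*\ne\emptyset$.*

**Proof.** Clearly $f$ is closed and convex. If (A2) fails, then $b$ lies outside the convex set $B^*(\operatorname{int}(\mathcal K))$. Separation gives $d\ne0$ with $\langle Bd,x\rangle\le b^Td$ for all $x\in\operatorname{int}(\mathcal K)$, and hence for all $x\in\mathcal K$. Since $\mathcal K$ is a self-dual cone, $b^Td\ge0$ and $-Bd\in\mathcal K$. This contradicts (11), so (A2) holds and $f$ is proper.

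Next, choose $\varepsilon>0$ with $A(\hat y)-\varepsilon e\in\mathcal K$. By (10) and (2), $f(x)\ge b^T\hat y+\varepsilon\|x\|$ on $\mathcal K$. Hence $f$ attains a finite minimum on $\mathcal K$. $\Box$

The next lemma obtains the solvability of (9) and its equivalence with (3) from a single identity.

**Lemma 5.2** *Under (S1) and (S2), each subproblem in (9) has a unique solution, and $\{x^k\}$ is the sequence generated by (3) for $f$.*

**Proof.** Suppose that $x^{k-1}\in\operatorname{int}(\mathcal K)$ is given. Let $\Psi(y)$ be the objective in (9), and put $w(y):=\exp(\ln x^{k-1}-\mu_kA(y))$. Let $u$ be the next iterate of (3). By Proposition 4.1, $B^*u=b$ and

$$\xi:=\mu_k^{-1}(\ln x^{k-1}-\ln u)\in\partial f(u).$$

The subgradient inequality on $u+\ker B^*$ shows that $c-\xi$ is orthogonal to $\ker B^*$, and so lies in the range of $B$. Thus $\xi=A(\bar y)$ for some $\bar y$, that is, $u=w(\bar y)$. For every $y$ we have $\ln u-\ln w(y)=\mu_kB(\bar y-y)$, and therefore

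$$H(u,w(y))=\mu_kb^T(\bar y-y)+\operatorname{tr}w(y)-\operatorname{tr}w(\bar y)=\mu_k\big(\Psi(y)-\Psi(\bar y)\big).$$

By Lemma 3.1(a), the minimizers of $\Psi$ are exactly the $y$ with $w(y)=u$, or equivalently $B(y-\bar y)=0$. For such a $y$, (11) applies to one of $\pm(y-\bar y)$ and gives $y=\bar y$. Hence $y^k=\bar y$ and $x^k=u$. $\Box$

We can now recover [7, Proposition 5.1]. The computations in parts (b)–(d) follow [7, 9].

**Proposition 5.1** *Assume (S1), (S2) and $\mu_k\ge\bar\mu>0$. Let $\{x^k\}$ and $\{y^k\}$ be generated by (9), and put $\tilde y^k:=\sigma_k^{-1}\sum_{l=1}^k\mu_ly^l$. Then:*

(a) *$\{x^k\}\subset\operatorname{int}(\mathcal K)$ is bounded, and its accumulation points solve (DSCLP).*

(b) $\langle x^k,A(y^k)\rangle\to0$.

(c) *The smallest eigenvalue of $A(\tilde y^k)$ satisfies $\liminf_k\lambda_{\min}(A(\tilde y^k))\ge0$.*

(d) *$-b^Ty^k\to h^*$ and $-b^T\tilde y^k\to h^*$.*

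(e) *$\{\tilde y^k\}$ is bounded, and its accumulation points solve (SCLP).*

(f) *Both $-b^Ty^k$ and $-\langle c,x^k\rangle$ converge to the optimal value of (SCLP).*

**Proof.** (a) Since $\sigma_k\ge k\bar\mu$, this follows from Lemmas 5.1 and 5.2 and Proposition 4.2.

(b) Proposition 4.2(c) gives $H(x^k,x^{k-1})\to0$. By Lemma 3.1(a) and the boundedness of $\{x^k\}$,

$$\operatorname{tr}(x^{k-1}-x^k)=\big\langle\sqrt{x^{k-1}}-\sqrt{x^k},\ \sqrt{x^{k-1}}+\sqrt{x^k}\big\rangle\to0 .$$

Since $\mu_kA(y^k)=\ln x^{k-1}-\ln x^k$ and $\mu_k\ge\bar\mu$, it follows that

$$\langle x^k,A(y^k)\rangle=\mu_k^{-1}\big[\operatorname{tr}(x^{k-1}-x^k)-H(x^k,x^{k-1})\big]\to0 .$$

(c) Summing the relations $\mu_lA(y^l)=\ln x^{l-1}-\ln x^l$ gives $\sigma_kA(\tilde y^k)=\ln x^0-\ln x^k$. By (a), there is $M>0$ such that $Me+\ln x^0\in\mathcal K$ and $Me-\ln x^k\in\mathcal K$ for all $k$. Adding these, we obtain

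$$A(\tilde y^k)+2M\sigma_k^{-1}e\in\mathcal K. \tag{12}$$

Thus $\lambda_{\min}(A(\tilde y^k))\ge-2M/\sigma_k\to0$.

(d) By (10), part (b) and Proposition 4.2(b),

$$-b^Ty^k=\langle x^k,A(y^k)\rangle-f(x^k)\to h^*.$$

The weighted averages have the same limit because $\sigma_k\to+\infty$.

(e) If $\{\tilde y^k\}$ were unbounded, a subsequence would satisfy $\|\tilde y^k\|\to\infty$ and $\tilde y^k/\|\tilde y^k\|\to d\ne0$. Dividing (12) and the second limit in (d) by $\|\tilde y^k\|$ would give $-Bd\in\mathcal K$ and $b^Td=0$, contrary to (11).

Any accumulation point is feasible by (12) and has objective value $h^*$ by (d). On the other hand, (10) with $x\in\mathcal X^*$ shows that $-b^Ty\ge h^*$ for every feasible $y$. So the accumulation points are optimal, and the value of (SCLP) is $h^*$.

(f) Combine the last statement with (d) and $-\langle c,x^k\rangle=-f(x^k)\to h^*$. $\Box$

## 6 Concluding remarks

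The proof of the main theorem consists of the sandwich lemma, the two facts about $H$ in Lemma 3.1, the construction $u=\exp(\ln y+s)$, and a telescoping sum. It does not require the continuity, differentiability or strict convexity of $H$ to be established. The usual boundary analysis is replaced by the observation that every $s\in\mathbb V$ equals $\ln u-\ln y$ for some interior point $u$. For the multiplier method, the solvability of the subproblems and the absence of a duality gap come out of the same argument.

Like [7], this paper concerns exact iterations and their accumulation points. It makes no claim that the whole sequence $\{x^k\}$ converges when there is more than one solution.
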